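# TRUE TO TYPE: MINIMAX PER-AGENT SCREENING AGAINST ARBITRARY BYZANTINE ADVERSARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A committee of language models with a corrupted majority can still test each member against its own clean record. The Sentinel screen (Anonymous, 2027) does so with exact control of false rejection. Its detection guarantee, however, is asymptotic and covers i.i.d. attackers, and its cap on undetected alteration covers memoryless attackers that preserve the action law exactly. We give a screen with the same validity that bounds, in finite samples, what *any* attacker can alter. Decisions carry one of $d$ trusted types. With $n$ secret calibration decisions and a window of $W$, an accepted agent has, with high probability, altered at most a fraction $\kappa+O(\varepsilon)$ of the window. Here $\kappa$ is an unavoidable cap, never larger than Sentinel's, and

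$$\varepsilon=\frac1{\sqrt W}+\frac{d^{1/4}}{\sqrt n}+\sqrt{\frac{d}{(n+W)L}},\qquad L=1+\frac{\log(e+d\min\{1,W/n\})}{\log(e+W/n)}.$$

The bound does not depend on the size of the action alphabet. At fixed error probabilities it is optimal up to a constant factor among all valid screens, for all $d$, $n$ and $W$. If the attacker can read the calibration data, the optimal excess is $1/\sqrt W+\sqrt{d/n}$, and the same screen attains it.

## 1 INTRODUCTION

One prompt injection can capture most members of an LLM committee, after which voting offers no protection. Anonymous (2027) proposes Sentinel, which compares a window of each member's outputs with clean calibration outputs by permutation tests. Its Theorem 2 bounds honest rejection by $\delta$ under exchangeability and proves consistency against i.i.d. attacks that shift a monitored marginal. Its Theorem 3 shows that a memoryless attacker preserving the symbol law can alter a fraction $\min\{1,2(1-m)\}$ of decisions and no more, where $m$ is the largest symbol probability.

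A Byzantine agent need belong to neither class. It can correlate its outputs across the window and hide a shift inside the sampling noise. The cap also equals one whenever $m\le1/2$. Sentinel's authors name robustness to arbitrary attackers and the joint law of decision and symbol among their limitations. We treat both, and determine how much an accepted agent can have changed.

**Contributions.**

- *A guarantee against every attacker.* Our screen keeps both parts of Sentinel's Theorem 2. It adds a finite-sample alteration bound with no assumption on the attacker's strategy (Theorem 2).
- *The limit of all screens.* A matching lower bound holds for every valid screen and all $d,n,W$ (Theorem 3).
- *The value of secrecy.* A small constant excess needs order $d$ calibration decisions if the attacker reads them. If it does not, order $d/\log d$ suffice for a window of length $d^{0.01}$, and order $\sqrt d$ for a window of order $d$ (§5).

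## 2 RELATED WORK

Barni & Tondi (2013; 2014) study tests against an attacker who edits a sequence, and characterise indistinguishability by optimal transport. Their results are asymptotic, on a fixed alphabet. For LLM teams, Manoharan & Pasqualetti (2026) find the largest degradation under a small divergence budget against a monitor that knows the honest law, and Anand & Pappas (2026) bound stealthy damage by a linear programme. Our question is what it costs to know the honest law only through samples.

Closeness testing has sharp rates for two i.i.d. samples (Chan et al., 2014), and permutation tests attain minimax rates in several two-sample problems (Kim et al., 2022). We borrow the latter's moment bound on permutation thresholds. Garg et al. (2023) show that sublinear testing can fail when each sample has its own law. These results do not give ours: our window is an arbitrary sequence, and it may be far too short to test closeness. In PAC verification an untrusted party likewise reduces the need for trusted samples (Goldwasser et al., 2021), and a $\sqrt d$ barrier appears there too (Mutreja & Shafer, 2023).

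Our logarithmic factors come from unbiased estimation of smooth approximants and from moment matching (Lepski et al., 1999; Cai & Low, 2011; Wu & Yang, 2016). The closest such work is Jiao et al. (2018), who estimate $L_1$ distance at rate $\sqrt{d/(n\log n)}$. We take from them the use of square-root coordinates and of a pilot sample. For two symbols, $1-\kappa$ is an $L_1$ distance, but an estimate of $\kappa$ says nothing about what happened in a given window. The $d^{1/4}/\sqrt n$ lower bound uses the prior of Paninski (2008).

## 3 MOTIVATING CASE STUDY

On balanced multiple choice Sentinel's cap is one. Its authors exhibit an attacker that changes every answer and is detected by their union screen 5% of the time (their Table 8).

Suppose each question is tagged with the answer of a small trusted model, and that the clean agent agrees with the tag 90% of the time. With the tag as the type, the cap below is at most $0.2$. Finer types can lower it further, but leave fewer calibration decisions per type. Theorems 2 and 3 quantify this trade-off.

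## 4 METHOD

### 4.1 Setup and Notation

**Records.** Fix one agent. Each decision yields a record containing a *type* $x\in[d]$, a symbol $s$ in a finite alphabet $\mathcal S$ of size $V\ge2$, and any further output, such as confidence. The type is a fixed function of the decision point and cannot be altered. Sentinel's setting is $d=1$. There are $n\ge2$ clean calibration records and $W\ge2$ window records. Except where only exchangeability is assumed, clean records are i.i.d., and $P$ is the law of $(x,s)$.

For vectors indexed by $\mathcal S$, put $v_+=\sum_sv_s$ and
$$\langle u,v\rangle=\sum_su_sv_s+u_+v_+,\qquad |v|^2=\sum_s|v_s|^2+|v_+|^2.$$
We write $P_x$ for the mass of type $x$, and $Ph$ for the mean of $h$ under $P$. For a real number $t$, $(t)_+=\max\{t,0\}$.

**Threat model.** The adversary knows the clean law, the screen and the whole clean window. It emits any $W$ records with the same types. It is *informed* if it also reads the calibration records, and *blind* otherwise. It does not see the screen's random choices. The fraction of window decisions whose emitted symbol differs from the clean one is $\mathrm{Alt}$.

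**Screens.** A screen is any randomised rule that accepts or rejects on the basis of the $n+W$ records. It is *valid at level $\delta$* if it rejects an honest agent with probability at most $\delta$ under every i.i.d. law.

### 4.2 Finer outputs are not enough

With $m_x=\max_sP(s\mid x)$, define
$$\kappa(P)=\sum_xP_x\min\{1,2(1-m_x)\}=1-\sum_{x,s}\big(2P(x,s)-P_x\big)_+.$$
The second form shows that splitting a type never increases $\kappa$, so $\kappa\le\min\{1,2(1-m)\}$.

**Proposition 1** (The unavoidable cap). *For every clean law, some blind adversary emits records with exactly that law and alters each decision independently with probability $\kappa(P)$.* [Proof: Appendix B.1]

Thus recording more of the agent's output never lowers the cap, whereas recording more about the decision can.

### 4.3 Screening with certificates

Weights $g(x,s)$ define a *score*
$$h_g(x,y)=2g(x,y)-\sum_sg(x,s).$$
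If $0\le g\le1$, then for all symbols $s,y$,
$$\mathbf 1[s\ne y]\le1-\tfrac12\big(h_g(x,s)+h_g(x,y)\big).\tag{1}$$
Indeed, the two scores sum to at most $0$ if $s\neq y$, and each is at most $1$. This is the dual of Sentinel's transportation programme. It holds for each decision separately, so it constrains every attacker. The best weights are $\mathbf 1[2P(x,s)>P_x]$, which the defender does not know.

**Splitting.** The last $\lceil n/2\rceil$ calibration records form the *holdout*, with empirical law $R$. From the others take two disjoint blocks, *training* and *pilot*, of independent $\mathrm{Poi}(n/8)$ sizes. Pair up the window records, ignoring the last if $W$ is odd. A fair coin sends one record of each pair to the *reference half*, with empirical law $Q$, and the other to the *test half*, with empirical law $Q'$.

**Five channels.** Keep Sentinel's two channels unchanged and add
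$$\sum_x|Q'(x,\cdot)-R(x,\cdot)|^2,\qquad|(Q'-R)\hat h_1|,\qquad|(Q'-R)\hat h_2|.$$
Here $\hat h_1=h_g$, where $g$ marks each type's strict majority symbol, if any, in the calibration records outside the holdout. The score $\hat h_2$ uses the two blocks and the reference half, and is zero if the blocks do not fit. Its form depends on $(d,n,W)$:

- For short windows, it is an unbiased estimate of a smoothed optimal score (Appendix B.3). Only its mean needs to satisfy (1).
- For long windows, it measures the gap between the reference half and the training block (Appendix B.4).
- In between, it expands the smoothed score around the untrusted reference half, and adds a penalty that dominates the expansion error when the reference is false (Appendix B.5).

**Calibrated rejection.** Holding the scores fixed, re-split the union of test half and holdout uniformly $B\ge5/\delta$ times. A channel's p-value is $(1+k)/(B+1)$, where $k$ splits reach its observed value. Reject if any of the five p-values is at most $\delta/5$.

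With $L$ as in the abstract, put
$$\varepsilon_{\rm blind}=\frac1{\sqrt W}+\frac{d^{1/4}}{\sqrt n}+\sqrt{\frac d{(n+W)L}},\qquad\varepsilon_{\rm inf}=\frac1{\sqrt W}+\sqrt{\frac dn}.$$

**Theorem 2** (Validity and soundness of the screen).

*(i) If an honest agent's $n+W$ records are exchangeable, it is rejected with probability at most $\delta$. An agent emitting i.i.d. records with a changed confidence law or symbol marginal is rejected with probability tending to one as $n,W\to\infty$.*

*(ii) For every $\beta>0$ there is $C=C(\delta,\beta)$ such that, for all $d,V,n,W,P$ and every blind adversary,*
$$\Pr\big[\text{accepted and }\mathrm{Alt}>\kappa(P)+C\varepsilon_{\rm blind}\big]\le\beta.$$
*The same holds for every informed adversary with $\varepsilon_{\rm inf}$.* [Proof: Appendices B.2–B.5]

### 4.4 What no screen can see

**Theorem 3** (The limit of screening). *There is an absolute $c>0$ with the following property. For all $d,n,W$ and every screen valid at a level $\delta\le1/10$, there are a clean law on two symbols and a blind adversary such that*
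$$\Pr\big[\text{accepted and }\mathrm{Alt}\ge\kappa(P)+c\min\{1,\varepsilon_{\rm blind}\}\big]\ge1/8.$$
*The same holds for an informed adversary with $\varepsilon_{\rm inf}$.* [Proof: Appendix B.6]

## 5 CONSEQUENCES

Fix $\delta,\beta\le1/10$. The smallest excess over $\kappa$ that a valid screen can guarantee against blind adversaries has the following order, truncated at one.

| Window | Optimal excess |
|---|---|
| $W\le n$ | $W^{-1/2}+\sqrt{d/(n\log(e+dW/n))}$ |
| $n\le W\le n\sqrt d$ | $\sqrt{d\log(e+W/n)/(W\log(e+d))}$ |
| $W\ge n\sqrt d$ | $d^{1/4}/\sqrt n$ |

For $d=1$, Sentinel's cap holds against every adversary up to $O(W^{-1/2}+n^{-1/2})$, on an alphabet of any size. For large $d$, the attacker's own outputs can replace most of the calibration data, provided the calibration data stay secret.

No peer enters the screen. Suppose $k$ members are corrupted and the survivors' symbols are aggregated decision by decision. By a union bound, with probability at least $1-k\beta$ the outcome differs from that of the same survivors, uncorrupted, on at most a fraction $\sum_i(\kappa(P_i)+C\varepsilon)$ of the window. The sum runs over accepted corrupted members.

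## 6 CONCLUSION

Per-agent screening can be made sound against arbitrary Byzantine behaviour without losing exact validity. What an accepted attacker can alter is the cap $\kappa$ plus a sampling term, whose minimax order we have determined for every calibration size, window length and number of types.

## REFERENCES

S. C. Anand and G. J. Pappas. Lie rarely, lie big: Stealthy insider attacks on LLM robot teams. arXiv:2610.04744, 2026.

Anonymous. Out of character: Per-agent conformal screening for Byzantine LLM committees. Under review at ICLR, 2027.

M. Barni and B. Tondi. Binary hypothesis testing game with training data. arXiv:1304.2172, 2013.

M. Barni and B. Tondi. Source distinguishability under distortion-limited attack: An optimal transport perspective. arXiv:1407.3704, 2014.

T. Cai and M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

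S.-O. Chan, I. Diakonikolas, G. Valiant and P. Valiant. Optimal algorithms for testing closeness of discrete distributions. *SODA*, 2014.

S. Garg, C. Pabbaraju, K. Shiragur and G. Valiant. Testing with non-identically distributed samples. arXiv:2311.11194, 2023.

S. Goldwasser, G. Rothblum, J. Shafer and A. Yehudayoff. Interactive proofs for verifying machine learning. *ITCS*, 2021.

S. Greenberg and M. Mohri. Tight lower bound on the probability of a binomial exceeding its expectation. *Statist. Probab. Lett.*, 2014.

J. Hemerik and J. Goeman. Exact testing with random permutations. *TEST*, 2018.

J. Jiao, Y. Han and T. Weissman. Minimax estimation of the $L_1$ distance. *IEEE Trans. Inf. Theory*, 2018.

I. Kim, S. Balakrishnan and L. Wasserman. Minimax optimality of permutation tests. *Ann. Statist.*, 2022.

O. Lepski, A. Nemirovski and V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.

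H. Manoharan and F. Pasqualetti. How much can stealthy insiders degrade a team of LLM agents? arXiv:2612.20397, 2026.

S. Mutreja and J. Shafer. PAC verification of statistical algorithms. *COLT*, 2023.

L. Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Trans. Inf. Theory*, 2008.

I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.*, 1994.

Y. Wu and P. Yang. Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Trans. Inf. Theory*, 2016.

## A LIMITATIONS

**Assumptions.** Validity needs only exchangeability, but the alteration bound needs i.i.d. clean records and trusted types. Verdicts on earlier windows may leak calibration data, in which case only the informed bound is guaranteed. Like Sentinel's cap, our bound counts altered symbols and not failed tasks.

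**Sharpness.** The rates are worst-case over $P$. The constants are large, their dependence on $\delta$ and $\beta$ is not optimised, and we report no experiments. The main attack in Theorem 3 sees the whole window before answering.

## B PROOFS AND SUPPORTING RESULTS

Below, $c$ and $C$ are positive absolute constants that may change between occurrences. We write $X\lesssim_pY$ if for every $\beta>0$ some $C(\delta,\beta)$ gives $\Pr[\text{accepted and }X>C(\delta,\beta)Y]\le\beta$. A bounded number of such relations can be combined. By Markov's inequality, a nonnegative variable is $\lesssim_p$ any of its conditional expectations.

### B.1 Proof of Proposition 1

By Theorem 3(ii) of Anonymous (2027), $P(\cdot\mid x)$ has a stationary kernel that changes the symbol with probability $\min\{1,2(1-m_x)\}$. Apply it independently at each decision of type $x$. Then draw the rest of the record from its clean conditional law given the type and the new symbol. ∎

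### B.2 Validity, certificates and informed adversaries

*Proof of Theorem 2(i).* Condition on the coins, the block sizes, the reference half and the calibration records outside the holdout. The scores are then fixed and the remaining records are exchangeable. So each new p-value is at most $\delta/5$ with probability at most $\delta/5$ (Hemerik & Goeman, 2018). Sentinel's Theorem 2, with budget $2\delta/5$, bounds false rejection by the other two channels and gives consistency. ∎

For part (ii) we may assume that $n$ and $W$ exceed a constant depending on $\beta$, since otherwise the bound is trivial. We take $W=2w$ even, which changes $\mathrm{Alt}$ by at most $1/W$. We also draw the two blocks from an unlimited clean stream, which changes the screen with probability at most $4/n$. Their counts are then independent Poisson variables.

For each type, suppressing $x$, write
$$a=wP(x,\cdot),\quad\alpha=wQ(x,\cdot),\quad\alpha'=wQ'(x,\cdot),\quad z=a-\alpha',$$
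and $N=\alpha_+$, $N'=\alpha'_+$, $T=N+N'$. A score acts on vectors by $h[v]=\sum_yh(x,y)v_y$. Thus
$$\sum_xh[z]=w(P-Q')h,\qquad|h_g[v]|\le3|v|\sum_s|g_s|.$$
Define
$$\mathrm{Reg}(g)=\sum_{x,s}|2P(x,s)-P_x|\;\big|g(x,s)-\mathbf 1[2P(x,s)>P_x]\big|.$$

**Lemma 4** (Certificate). *Let $g$ depend only on $P$ and the calibration records, with $0\le g\le1$ and $\sum_sg(x,s)\le M$. Then*
$$\mathrm{Alt}-\kappa-\mathrm{Reg}(g)-\frac1W\sum_xh_g[z]\lesssim_p\frac M{\sqrt W}.$$

*Proof.* Let $P^\circ$ be the empirical law of the clean window. Since $Ph_g=1-\kappa-\mathrm{Reg}(g)$, averaging (1) gives
$$\mathrm{Alt}\le\kappa+\mathrm{Reg}(g)+\tfrac12(P-Q')h_g+\tfrac12(P-P^\circ)h_g+\tfrac14(Q'-Q)h_g.$$
As $|h_g|\le M$, the last two terms have second moment at most $CM^2/W$, over the clean window and the coins respectively. ∎

**Lemma 5** (What acceptance implies).

*(a) Against any adversary, $|(P-Q')\hat h_1|\lesssim_p(n\wedge W)^{-1/2}$ and $\sum_x|z|^2\lesssim_pw^2/(n\wedge W)$.*

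*(b) Let the adversary be blind, and condition on the window and the coins. Suppose the rows $\hat h_2(x,\cdot)$ are independent with mean $\bar h$, and that $\mathbb E\hat h_2[v]^2\le M_x^2$ and $\operatorname{Var}\hat h_2[v]\le\sigma_x^2$ for $|v|\le1$. Then*
$$\sum_x\bar h[z]\lesssim_p\Big(\frac w{n\wedge W}\sum_x(a_++N')M_x^2+\sum_x\sigma_x^2|z|^2\Big)^{1/2}.$$
*In particular, if all $M_x\le M$, then $\frac1W\sum_x\bar h[z]\lesssim_pM/\sqrt{n\wedge W}$.*

*Proof.* Let $f$ map records into a Hilbert space. Over a uniform re-split, the difference of the two means of $f$ has second moment at most $\tau=C(Q'+R)\|f\|^2/(n\wedge W)$. If the observed squared difference exceeds $t\tau$, each split reaches it with probability at most $1/t$. Acceptance requires at least $\lfloor(B+1)\delta/5\rfloor\ge B\delta/10$ such splits, so it has probability at most $10/(\delta t)$.

Hence each new channel satisfies $\|(Q'-R)f\|^2\lesssim_p\tau$. When $f$ is independent of the holdout, also $\|(R-P)f\|^2\lesssim_pP\|f\|^2/n$. The first two new channels have bounded $f$, which proves (a).

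For (b), blindness makes the holdout and the blocks independent of the window. The conditional mean of $(Q'+R+P)\hat h_2^2$ is therefore at most $Cw^{-1}\sum_x(a_++N')M_x^2$, which bounds $\sum_x\hat h_2[z]$. Its difference from $\sum_x\bar h[z]$ is centred, with conditional variance at most $\sum_x\sigma_x^2|z|^2$. The last claim follows from (a) and $\sum_x(a_++N')=W$. ∎

*Proof of Theorem 2(ii) for informed adversaries.* Let $\hat P$ be the empirical law defining $\hat h_1=h_g$. In each type at most two symbols contribute to $\mathrm{Reg}(g)$. For each of them the margin $2P(x,s)-P_x$ and its empirical version lie on opposite sides of zero. So
$$\mathrm{Reg}(g)\le6\sum_x|\hat P(x,\cdot)-P(x,\cdot)|\lesssim_p\sum_x\sqrt{P_x/n}\le\sqrt{d/n}.$$
Apply Lemma 4 with $M=1$, and Lemma 5(a). ∎

### B.3 Blind adversaries: short windows

**Lemma 6** (Smooth majority). *For each $\omega\ge1$ there is an entire function $G(u,v)$, with $G/u^2$ entire and $0\le G\le1$ on $[0,\infty)^2$, such that*
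$$|G(u,v)|\le\frac{Ce^{8\omega(|\Im\sqrt u|+|\Im\sqrt v|)}}{\big(1+\omega(|\Re\sqrt v|-|\Re\sqrt u|)_+\big)^3}.\tag2$$
*For $b\in[0,\infty)^{\mathcal S}$, the weights $g_s(b)=G(b_s,b_+-b_s)$ satisfy*
$$\sum_s|2b_s-b_+|\,\big|g_s(b)-\mathbf 1[2b_s>b_+]\big|\le C\sqrt{b_+}/\omega.\tag3$$
*Independent counts $X_s\sim\mathrm{Poi}(b_s)$ yield unbiased estimates $\hat g_s$ of $g_s(b)$ with $\sum_s|\hat g_s|\le e^{C\omega^2}$. In particular, $\sum_sg_s(b)\le e^{C\omega^2}$.*

*Proof.* **Construction.** Let $\operatorname{sinc}t=\sin t/t$, so that $|\operatorname{sinc}t|\le2e^{|\Im t|}/(1+|\Re t|)$. Let $k=\frac3{2\pi}\operatorname{sinc}^4$ be the Jackson kernel, a probability density. Put
$$\Psi(p,q)=\iint_{|p'|>|q'|}k(p'-p)k(q'-q)\,dp'dq',\qquad\Phi(p,q)=(1-\operatorname{sinc}^2p)^2\,\Psi(p,q).$$
Both are entire and even in each variable. So $G(u,v)=\Phi(\omega\sqrt u,\omega\sqrt v)$ is entire, is divisible by $u^2$, and lies in $[0,1]$ for $u,v\geq0$. On the domain of integration,
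$$|p'-\Re p|+|q'-\Re q|\ge|\Re q|-|\Re p|.$$
Integrating the quartic tails of $k$ gives
$$|\Psi(p,q)|\le Ce^{4|\Im p|+4|\Im q|}\big(1+(|\Re q|-|\Re p|)_+\big)^{-3},$$
and (2) follows.

**Bias.** We claim that for real $p,q\ge0$, not both zero,
$$|p^2-q^2|\,\big|\Phi(p,q)-\mathbf 1[p>q]\big|\le Cp^2/(p+q).$$

- If $q<p$, then $1-\Phi\le2\operatorname{sinc}^2p+\Psi(q,p)$. The left side is at most $2\min\{p^2,1\}+Cp\le Cp$.
- If $p\le q\le2p$, the bound on $\Psi$ again gives $Cp$.
- If $q>2p$, then $\Phi\le Cp^2(1+q)^{-3}$, which gives $Cp^2/q$.

This proves the claim. Setting $p=\omega\sqrt{b_s}$ and $q=\omega\sqrt{b_+-b_s}$ bounds the $s$-th term of (3) by $Cb_s/(\omega\sqrt{b_+})$. Summing gives (3).

**Estimation.** Expand $e^{u+v}G(u,v)=\sum_{i,j}\gamma(i,j)u^iv^j/(i!j!)$. Then $\hat g_s=\gamma(X_s,X_+-X_s)$ is unbiased, and $\gamma(0,j)=0$.

Apply Cauchy's formula on $|u|=i$, $|v|=j$, with arguments $\phi,\phi'\in[-\pi,\pi]$. Put $y=\sqrt i\sin(\phi/2)$ and $y'=\sqrt j\sin(\phi'/2)$. Then $|e^u|=e^{i-2y^2}$, $|e^v|=e^{j-2y'^2}$, $|\Re\sqrt u|\le\sqrt i$ and $|\Re\sqrt v|\ge\sqrt j-|y'|$. Using (2), $(1+|y'|)^3\le e^{3\omega|y'|}$ and $i!e^i/i^i\le e\sqrt{i+1}$, we get
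$$|\gamma(i,j)|\le\frac{C\sqrt{(i+1)(j+1)}}{(1+(\sqrt j-\sqrt i)_+)^3}\iint e^{11\omega(|y|+|y'|)-2y^2-2y'^2}d\phi\,d\phi'.$$
Now $11\omega|y|-y^2\le31\omega^2$ and $\int e^{-y^2}d\phi\le C/\sqrt{i+1}$. Therefore
$$|\gamma(i,j)|\le e^{C\omega^2}(1+(\sqrt j-\sqrt i)_+)^{-3}.$$
At most four observed symbols have $X_s\ge X_+/4$. The other observed symbols number at most $X_+$, and each contributes at most $e^{C\omega^2}X_+^{-3/2}$. ∎

*Proof of Theorem 2(ii) for $W\le n$.* Take $b=nP(x,\cdot)/8$ and $\hat h_2=h_{\hat g}$, computed from the training block. Then $\bar h=h_g$. By (3) and Lemmas 4 and 5(b),
$$\mathrm{Alt}-\kappa\lesssim_p\omega^{-1}\sqrt{d/n}+e^{C\omega^2}/\sqrt W.$$
Let $\Gamma=dW/n$, so that $L\asymp\log(e+\Gamma)$. Choose $\omega^2=\max\{1,c\log(e+\Gamma)\}$ with $c$ small enough that
$$e^{C\omega^2}\le C(e+\Gamma)^{1/4}\le C\big(1+\sqrt{\Gamma/L}\big).$$
Both terms are then at most $C\varepsilon_{\rm blind}$. ∎

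### B.4 Blind adversaries: long windows

From now until Appendix B.6, let $W>n$ and $\rho=n/(8w)\le1/4$. Each block has counts $\mathrm{Poi}(\rho a_s)$. For a parameter $H\ge1$ put
$$r=\sqrt{H(N+H)},\quad\bar r=\sqrt{H(T+H)},\quad D=\frac{|a-\alpha|}r,\quad D'=\frac{|\alpha-\alpha'|}r.$$
Then $|z|\le r(D+D')$, $r\le\bar r$ and $\sum_x\bar r\le\sqrt{Hd(W+dH)}$.

**Lemma 7** (Random split). *Given any window, $\|D'\|_{L^q}\le C(\sqrt{q/H}+q/H)$ for $q\ge2$.*

*Proof.* Assume $T>0$. The vector $\alpha-\alpha'$ is a sum of at most $T$ fixed vectors of norm at most $\sqrt2$, with independent signs. By the Khintchine–Kahane inequality, $\xi=|\alpha-\alpha'|/\sqrt T$ has $\|\xi\|_{L^q}\le C\sqrt q$. From $T\le2N+\xi\sqrt T$ we get $\sqrt T\le\xi+\sqrt{2N}$. Hence $D'\le\xi^2/H+\xi\sqrt{2/H}$. ∎

**Lemma 8** (Linear score). *Let $H=1$, let $\hat a$ be the training counts divided by $\rho$, and take $\hat h_2[v]=\langle\hat a-\alpha,v\rangle/r$. Then*
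$$\mathrm{Alt}-\kappa\lesssim_p\sqrt{d/W}+d^{1/4}/\sqrt n.$$

*Proof.* We may assume $d\le W$. Put
$$S=\sum_xrD^2,\qquad S'=\sum_xrD'^2,\qquad Z=\sum_x(a_++N')^2/r^2.$$
Lemma 7 gives $S'\lesssim_p\sqrt{dW}$. Types cannot be altered, so $N$ and $N'$ are independent binomials of mean $a_+$. Since $\mathbb E(N+1)^{-1}\le\min\{1,1/a_+\}$, we get $Z\lesssim_pW$.

In Lemma 5(b) we can take $\sigma_x^2=2a_+/(\rho r^2)$ and $M_x^2=D^2+\sigma_x^2$. Also $\bar h[z]\ge r(D^2-DD')\ge r(D^2-D'^2)/2$. Using $a_++N'\le r\sqrt Z$, the lemma gives
$$S-S'\lesssim_p\big((S+S')\sqrt Z/\rho+Z/\rho^2\big)^{1/2}.$$
Hence $S+S'\lesssim_p\sqrt{dW}+\sqrt W/\rho$. By Cauchy–Schwarz,
$$\sum_x|z|\le\Big(2(S+S')\sum_xr\Big)^{1/2}\lesssim_p\sqrt{dW}+d^{1/4}W/\sqrt n.$$
Apply Lemma 4 with $g=\mathbf 1[2P(x,s)>P_x]$, for which $\mathrm{Reg}(g)=0$ and $h_g[z]\le3|z|$. ∎

### B.5 Blind adversaries: intermediate windows

**Lemma 9** (Polynomial score). *There are absolute constants $\Lambda,C_2\ge3$ such that, for every odd $K\ge\Lambda$, some score $\hat h_2$ gives*
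$$\mathrm{Alt}-\kappa\lesssim_p\sqrt{\frac d{WK}}+\frac{(C_2W/n)^{4K}}{\sqrt W}.$$

*Proof.* We may assume $d\le KW$. Set $H=\Lambda K$ and $\omega^2=K/\Lambda$, so that $\omega\sqrt H=K$. Let $g_s=g_s(a)$ from Lemma 6, so that $\sum_sg_s\le C^K$. Until $\Lambda$ is fixed at the end of Step 3, no constant $c$ or $C$ depends on it.

**Step 1: expansion around the reference.** Call $s$ *open* if $N\le H$ or $N/4\le\alpha_s\le3N/4$. For open $s$, on the complex polydisc of radius $r/8$ about $(\alpha_s,N-\alpha_s)$,
$$|G(u,v)/u^2|\le C^K/(N+H)^2.$$
If $N\le H$, this follows from (2) and the maximum principle on $|u|,|v|\le2H$. If $N>H$, then $r\le\sqrt2N$ and $|u|\ge N/14$. Moreover $|\Im\sqrt u|\le|u-\alpha_s|/\sqrt{\alpha_s}\le C\sqrt H$, and likewise for $v$, so (2) applies directly.

For open $s$, let $p_s$ be the Taylor polynomial of $G/u^2$ at that centre, with the terms of total degree below $K-2$. Set $t_s(a)=a_s^2\,p_s(a_s,a_+-a_s)$. For other $s$, set $t_s=\mathbf 1[\alpha_s>3N/4]$.

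By Cauchy's estimate, the Taylor terms of degree $k$ sum to at most $C^K(32D)^k/(N+H)^2$ in modulus. Also $\sum_s|a_s|^2\le(N+H)^2(1+D)^2$. Therefore
$$\sum_s|t_s(a)|\le C^K(1+D)^K\quad\text{for all complex }a.\tag4$$

Return to the true $a$. If $D>1/64$, then (4) gives $\sum_s|t_s-g_s|\le C^KD^K$.

If $D\le1/64$, the Taylor remainders of the open symbols sum to at most $C^KD^{K-2}$. Other symbols exist only if $N>H$. For them, $2a_s-a_+$ has the sign of $2\alpha_s-N$ and modulus at least $N/4$, and $a_+\le2N$. By (3) they contribute at most $C/(\omega\sqrt N)$ to $\sum_s|t_s-g_s|$.

In all cases,
$$h_g[z]-h_t[z]\le C^Kr(D^{K-2}+D^K)(D+D')+C\sqrt N(1+D')/\omega.\tag5$$

**Step 2: the penalty.** Let $A=\Lambda C_1^K$, with $C_1$ a large absolute constant, and put
$$F(a)[v]=h_t[v]+A\,D^{K-1}\langle a-\alpha,v\rangle/r.$$
This is a polynomial in $a$, because $K$ is odd and $D^2=\langle a-\alpha,a-\alpha\rangle/r^2$ for real $a$.

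Let $E=2D'+\Lambda^{-1/2}$. If $D\ge E$, the added term at $v=z$ is at least $ArD^{K+1}/2$. It dominates the first term on the right of (5), which is at most $3\Lambda C^KrD^{K+1}$. If $D<E$, both terms have modulus at most $CAr(E^{K-1}+E^{K+1})$. So
$$h_g[z]\le F(a)[z]+\Delta,\qquad\Delta=CAr\big(E^{K-1}+(2E)^{K+1}\big)+C\sqrt N(1+D')/\omega.\tag6$$

**Step 3: the score and its mean.** Let $\tilde a$ be the pilot counts divided by $\rho$. *Flag* the type if $|\tilde a-\alpha|>r/\rho^2$. On flagged types use
$$\hat h_2[v]=A\langle\tilde a-\alpha,v\rangle/|\tilde a-\alpha|.$$
On the others use the unbiased estimate of $F(a)$ from the training counts $X_s$, which replaces $a_s^k$ by $X_s(X_s-1)\cdots(X_s-k+1)/\rho^k$.

Independent centred vectors in a Hilbert space, of norm at most $b$ and total variance $\sigma^2$, satisfy $\Pr[|\text{sum}|\ge\tau]\le2\exp(-\tau^2/(2\sigma^2+2b\tau/3))$ (Pinelis, 1994). Passing from binomial to Poisson counts gives $\Pr[|\tilde a-a|\ge\tau]\le2\exp(-c\rho\tau^2/(a_++\tau))$. Since $a_+\le r^2/H+rD$ and $r\ge H$,
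$$\Pr[|\tilde a-a|\ge\tau]\le2e^{-c\rho H\tau/r}\quad\text{for }\tau\ge r\max\{1,D\}/5.\tag7$$

Take $C_1$ large enough that $h_g[z]\le Ar(D+D')/5$. There are three cases.

- *Unflagged.* The mean over the training block obeys (6).
- *Flagged, with $|\tilde a-a|\le|\tilde a-\alpha|/4$.* Then $D\ge1$ and $\hat h_2[z]\ge Ar(3D/5-D')$. So $h_g[z]-\hat h_2[z]\le Ar(6D'-2D)/5$. This is positive only if $3D'>1$, so it is at most $Ar(3D')^{K+1}\le\Delta$.
- *Flagged, with $|\tilde a-a|>|\tilde a-\alpha|/4$.* Then $|\tilde a-a|\ge r\max\{\rho^{-2},D\}/5$. By (7) this has probability at most $2e^{-cH(1+\sqrt D)}$. In this case $h_g[z]-\hat h_2[z]\le2Ar(D+D')$.

Hence $h_g[z]\le\bar h[z]+\Delta^*$, where $\Delta^*=\Delta+CAr(1+D')e^{-cH}$. Lemma 7 gives $\|E\|_{L^{K+1}}\le C/\sqrt\Lambda$. So, given the window,
$$\mathbb E\Delta^*\le\Lambda^{3/2}\big((C/\sqrt\Lambda)^K+(Ce^{-c\Lambda})^K\big)\bar r+C\sqrt T/\omega.$$
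Fix $\Lambda$ so that both bases are at most $1/2$. Since $\sum_x\bar r\le CK^{3/2}\sqrt{dW}$,
$$\frac1W\sum_x\Delta^*\lesssim_p\sqrt{d/(WK)}.\tag8$$

**Step 4: the second moment.** The unbiased estimate of a real polynomial $f(a)$ has second moment $\mathbb E|f(a+\zeta)|^2$, where the $\zeta_s$ are independent centred circular complex Gaussians of variance $a_s/\rho$. To see this, expand $f$ about $a$. The estimates of the centred monomials are products of Charlier polynomials. They are orthogonal with squared norms $\prod_sk_s!(a_s/\rho)^{k_s}$, and so are the monomials in $\zeta$.

Since $Ka_+\le r^2(1+D)$, Gaussian moment bounds give
$$\||\zeta|\|_{L^{2K}}\le C\sqrt{Ka_+/\rho}\le Cr(1+D)/\rho.$$
Let $|v|\le1$. By (4) and the form of the penalty, $|F(a+\zeta)[v]|\le C^K(1+D+|\zeta|/r)^K$. Therefore
$$\mathbb E\hat h_2[v]^2\le A^2+\Pr[\text{unflagged}]\,\big(C(1+D)/\rho\big)^{2K}.$$
If $D\ge2/\rho^2$, an unflagged type has $|\tilde a-a|\ge rD/2$. By (7) this has probability at most $2e^{-c\rho HD}$, and $\sup_DD^{2K}e^{-c\rho HD}\le(C/\rho)^{2K}$. Thus $M=(C/\rho^3)^K$ is admissible in Lemma 5(b) for every value of $D$.

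Finally, (3) gives $\mathrm{Reg}(g)\le C\sqrt{d/(WK)}$. Combining this with (8) and Lemmas 4 and 5(b) proves the lemma. ∎

*Proof of Theorem 2(ii) for $W>n$.* Let $K$ be the largest odd integer with $(C_2W/n)^{4K}\le d^{1/4}$. If $K\ge\Lambda$, then $L\le CK$ and $K\le\log d$, so Lemma 9 gives the bound $\sqrt{d/(WL)}$. Otherwise $L\le C$, and Lemma 8 gives the bound $\varepsilon_{\rm blind}$. ∎

### B.6 Proof of Theorem 3

Records have symbols in $\{0,1\}$ and no other varying output. It suffices to obtain each term of the rate separately. We may draw $P$ at random: a valid screen rejects any mixture of honest laws with probability at most $0.1$, and some realisation of $P$ does at least as well as the average.

When the clean symbol is Bernoulli($p$), *playing $q$* means emitting a Bernoulli($q$) symbol, independently across decisions, coupled to disagree with the largest possible probability $1-|p+q-1|$. We also use that a $\mathrm{Bin}(W,t)$ variable with $t>1/W$ reaches its mean with probability above $1/4$ (Greenberg & Mohri, 2014).

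**The term $1/\sqrt W$.** Use one type with $p=1/4$, and play $1/4+\epsilon$ with $\epsilon=c/\sqrt W$. The alteration probability is $1/2+\epsilon=\kappa+\epsilon$. By Pinsker's inequality the observations are within $0.01$ of honest in total variation. So the event in the theorem has probability at least $0.25-0.11>1/8$.

**The term $d^{1/4}/\sqrt n$.** Use uniform types and $p_x=1/2+\epsilon\sigma_x$, with independent uniform signs and $\epsilon=c\min\{1,d^{1/4}/\sqrt n\}$. Play $1/2$. The alteration probability is $1-\epsilon=\kappa+\epsilon$. The emitted window is uniform and independent of the calibration records. Relative to the honest uniform law,
$$1+\chi^2=\mathbb E\Big(1+\frac{4\epsilon^2}d\sum_x\sigma_x\sigma'_x\Big)^n\le e^{8n^2\epsilon^4/d},$$
where $\sigma'$ is an independent copy of $\sigma$. For small $c$ the total variation is at most $0.01$, and we conclude as before.

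**The informed term $\sqrt{d/n}$.** Use the same prior with $\epsilon=\min\{1,\sqrt{d/n}\}/20$. If $W\epsilon^2<500$, the first construction suffices. Otherwise, the adversary draws $\sigma'$ from the posterior of $\sigma$ given the calibration records and plays $1/2+\epsilon\sigma'_x$. The observations then have exactly the honest mixture law.

The alteration probability is $\kappa+2\epsilon f$, where $f$ is the fraction of types with $\sigma'_x\ne\sigma_x$. Flipping one sign changes the calibration law by at most $17n\epsilon^2/d$ in Kullback–Leibler divergence, hence by at most $0.15$ in total variation. So $\mathbb Ef\ge0.4$ and $\Pr[f\ge0.1]\ge1/3$. By Chebyshev's inequality, $\mathrm{Alt}\ge\kappa+2\epsilon f-\epsilon/10$ except with probability $0.05$. Finally, $1/3-0.05-0.1>1/8$.

The remaining term needs a signed measure.

**Lemma 10.** *For a positive integer $C_0$, let $\Omega(u)=C_0(1+|u|)^{C_0}e^{C_0u^2/K}$. There is $c_0\in(0,1/2)$, depending only on $C_0$, such that for every odd $K\geq1$ some signed measure $\nu$ on $\{c_0\le|u|\le K\}$ annihilates all polynomials of degree below $32K$ and satisfies*
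$$\int\Omega\,d|\nu|=1,\qquad\int u^2\Omega\,d|\nu|\le1/c_0,\qquad\int\operatorname{sign}(u)\,d\nu\ge c_0.$$

*Proof.* Constants here may depend on $C_0$. Let $\Omega_1=(1+|u|)^2\Omega$. Suppose a polynomial $p$ of degree below $32K$ has $|p-\operatorname{sign}|\le c_0\Omega_1$ on the stated set. The even polynomial
$$q(u)=(1-u^2/K^2)^{C_0K}\Big(\frac{\sin(K\arcsin(u/K))}u\Big)^{C_0+2}$$
has degree at most $CK$ and $q(0)=1$. On $[-K,K]$ it satisfies $|q|\le1$ and $|q|\Omega_1\le C$.

By Bernstein's inequality, a polynomial $f$ of degree at most $CK$ has $|f'|\le C\max_{[-K,K]}|f|$ on $[-1/2,1/2]$. Applied to $q$, this gives $q(c_0)\ge1/2$ for small $c_0$. Applied to $f=pq$, it gives $\max|f|\le C+Cc_0\max|f|$. So $\max|f|\le C$, and $f(c_0)-f(-c_0)\le Cc_0$. But this difference equals $q(c_0)(p(c_0)-p(-c_0))\ge1/2$, a contradiction for small $c_0$.

The Hahn–Banach and Riesz theorems now give an annihilating $\nu$ with $\int\Omega_1d|\nu|=1$ and $\int\operatorname{sign}d\nu\ge c_0$. Divide it by $\int\Omega\,d|\nu|$, which lies in $[c_0,1]$. ∎

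**The term $\sqrt{d/((n+W)L)}$.** Let $\bar n=\max\{n,W\}$, and let $K$ be the least odd integer above $C_3L$, for a large constant $C_3$. Put
$$\epsilon^2=\frac d{100\bar nK},\qquad\lambda=\frac{100W}d,\qquad\lambda'=\frac{100n}d.$$
We may assume $\epsilon\le1$. Otherwise, use the largest smaller number of types for which this holds. Adding one type at most doubles $\epsilon^2$, so the new $\epsilon$ is at least $1/\sqrt2$. We may also assume that $W\epsilon^2$ exceeds a large constant, since otherwise the first construction suffices.

*The prior.* Let $a(u)=1+\epsilon u+\epsilon^2u^2$ and $b(u)=a(-u)$. Let $\pi_u$ be the law of independent counts $I\sim\mathrm{Poi}(\lambda a)$ and $J\sim\mathrm{Poi}(\lambda b)$. Put $\ell=6\max\{1,\sqrt\lambda\}$ and $\mathcal T=\{|I-\lambda|,|J-\lambda|\le\ell\}$. Note that $\lambda\epsilon^2\le1/K$ and $\epsilon\ell\le6$.

The log-ratio $\log(\pi_0/\pi_u)$ equals $\lambda(a-1-\log a)-(I-\lambda)\log a$ plus the same expression in $b,J$. We have $a-1-\log a\le C\epsilon^2u^2$. Since $ab\ge1$, also $|\log a|\le2\log(1+\epsilon|u|)$. So for an absolute $C_0$,
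$$\pi_0/\pi_u\le\Omega(u)/(1+|u|)\quad\text{on }\mathcal T.$$

Take $\nu$ from Lemma 10. Let $\Pi=\Omega|\nu|$ and $\psi=d\nu/d\Pi$, so that $|\psi|=1/\Omega$. Draw $U_x$ independently from $\Pi$. Let $P(x,1)$ and $P(x,0)$ be proportional to $a(U_x)$ and $b(U_x)$, with one overall normalisation.

*The attack.* First consider a window of Poisson length, in which type $x$ has clean counts $(I^\circ,J^\circ)\sim\pi_{U_x}$ of ones and zeros. Put $\theta=c_0\epsilon/13$ and $\mu=(J-I)\pi_0\mathbf 1_{\mathcal T}$. The emitted counts will have law $\pi_u+\theta\psi(u)\mu$. We have
$$|\theta\psi\mu|\le\frac{\theta|I-J|}{1+|u|}\pi_u\mathbf 1_{\mathcal T}\le2\theta\ell\,\pi_u\le\pi_u.\tag9$$
As $\mu$ is antisymmetric in $(I,J)$, this is a probability law under which $I+J$ has its clean distribution.

Let $u\ge c_0$. Then $1-b/a\ge c_0\epsilon/(1+u)$. From $1-(1-y)^k\ge ky/(1+ky)$ we get
$$1-(b/a)^k\ge\theta k/(1+u)\quad\text{for }1\le k\le2\ell.$$
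By (9), the antisymmetric function $\pi_u(I,J)+\theta\psi\mu(I,J)-\pi_u(J,I)$ is therefore nonnegative for $I>J$. So, given the total count, the emitted $I$ stochastically dominates $J^\circ$.

The adversary couples them so that $I\ge J^\circ$. It then arranges the emitted symbols uniformly among the arrangements with the most disagreements. Their number is $\min\{I,J^\circ\}+\min\{J,I^\circ\}=J^\circ+J$. For $u\le-c_0$ the symmetric coupling gives $I^\circ+I$. In both cases the expected number of alterations is
$$2\lambda\min\{a,b\}+\tfrac12\theta\operatorname{sign}(u)\psi(u)\,v,\qquad v=\mathbb E_{\pi_0}(I-J)^2\mathbf 1_{\mathcal T}.$$
Here $v\ge c\lambda$. For $\lambda\le1$, use the point $(1,0)$. For $\lambda>1$, use $\mathbb E(I-J)^2=2\lambda$, $\mathbb E(I-J)^4\le14\lambda^2$, $\pi_0(\mathcal T^c)\le1/18$ and Cauchy–Schwarz.

For a window of fixed length, the adversary draws the Poisson length, whose mean is at least $200W$. If it is below $W$, the adversary does nothing. Otherwise it extends the window by simulated clean records, attacks the extension, and emits the first $W$ records.

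*The damage.* Let $\kappa_x=2\min\{a,b\}/(a+b)$ at $U_x$. Let $Y_x$ be the number of alterations of type $x$ in the extension, minus $\kappa_x(I+J)$. The $Y_x$ are i.i.d. with mean at least $c\theta\lambda$.

For $u>0$, $Y_x$ is the sum of the deviations of $J$ and $J^\circ$ from $(I+J)b/(a+b)$, and symmetrically for $u<0$. The emitted law is at most $2\pi_u$ and $\mathbb EU_x^2\le C$, so $\mathbb EY_x^2\le C\lambda$. The extension has mean length at most $CW$. Since $W\epsilon^2$ is large, Chebyshev's and Markov's inequalities show that, with probability at least $0.95$, the extension has length at least $W$ and its average of $\mathbf 1[\text{altered}]-\kappa_x$ is at least $c\theta$.

The attacked extension is exchangeable, so the average over its first $W$ records differs from this by at most $C/\sqrt W$ in $L^2$. The average of $\kappa_x$ over those records is equally close to $\kappa(P)$. Hence $\mathrm{Alt}\ge\kappa+c\epsilon$ with probability at least $0.9$.

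*Invisibility.* Give the defender the whole extension and a Poisson calibration sample with per-type law $\gamma_u=\mathrm{Poi}(\lambda'a)\otimes\mathrm{Poi}(\lambda'b)$. Given their counts, both samples are in uniformly random order. The counts are i.i.d. across types, with or without the attack. For one type, the attacked and honest mixture laws differ by $\theta\,(\int\gamma_u\,d\nu)\otimes\mu$.

Let $\varrho=n/\bar n$. Since $a=(\epsilon u+\tfrac12)^2+\tfrac34$, we have $|a|-\Re a\le2\epsilon^2|u|^2$ for complex $u$, and likewise for $b$. So $u\mapsto\gamma_u$ is entire, with
$$\|\gamma_u\|_1=e^{\lambda'(|a|-\Re a+|b|-\Re b)}\le e^{4\varrho|u|^2/K}.$$
Apply Cauchy's estimate on $|u|=eK/\sqrt\varrho$. The measure $\nu$ lives on $[-K,K]$, has total variation at most one, and annihilates the first $32K$ Taylor terms. Therefore
$$\Big\|\int\gamma_u\,d\nu\Big\|_1\le2e^{4e^2K}(\sqrt\varrho/e)^{32K}\le2(\varrho/e)^K.$$
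By (9), the likelihood ratio for one type is within $2\theta\ell$ of one. Also $\|\mu\|_1\le\min\{2\lambda,\sqrt{2\lambda}\}$, so $\ell\|\mu\|_1\le12\lambda$. The $\chi^2$ divergence for one type is thus at most $C\theta^2\lambda(\varrho/e)^K$. The sum over types is at most
$$C\,d\min\{1,W/n\}\,(\varrho/e)^K.$$
Since $\log(e/\varrho)\ge\frac12\log(e+W/n)$ and $K\ge C_3L$, this is below $10^{-4}$ for large $C_3$. The two Poisson experiments are then within $0.01$ in total variation.

Run the given screen on the first $n$ and $W$ records, accepting if either sample is too short. This test has level $0.1$, and a short sample has probability at most $0.02$. So the screen rejects the actual attack with probability at most $0.13$. Acceptance and $\mathrm{Alt}\ge\kappa+c\epsilon$ therefore hold together with probability at least $0.77$. ∎
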